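# On Learning Binary Perceptrons with Optimal Sample Size and Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial time algorithm that learns perceptrons with weights $\pm1$ and any threshold, under every product distribution, from $O((n+\ln(1/\delta))/\epsilon)$ examples. Its hypothesis also has weights $\pm1$. This improves the bound $O((n/\epsilon)^4\ln(n/\delta))$ of Golea and Marchand, and we show that it is optimal up to a constant factor. The same holds for weights in $\{0,1\}$ or $\{-1,0,1\}$. The labels need not come from a perceptron: with the same number of arbitrarily labeled examples, the algorithm reaches error $O(\mathrm{opt})+\epsilon$, where opt is the least error in the class. It obtains a first weight vector from a robust estimate of the mean of the rarer class. It then repeatedly applies a clipped Hebb rule to the examples near the current decision boundary.

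## 1 Introduction

A perceptron with real weights can be learned efficiently under any distribution, even with the optimal number of examples (Bousquet *et al.* 2020). If the hypothesis must have binary weights, the distribution-free problem becomes NP-hard (Pitt and Valiant 1988). Golea and Marchand (1993) showed that the difficulty disappears under *product distributions*. Their algorithm estimates the influence of each variable and uses $O((n/\epsilon)^4\ln(n/\delta))$ examples. Marchand and Hadjifaradji (1994) extended the statistical approach to stochastic perceptrons with weights in $\{-1,0,1\}$ and to certain dependent inputs. Nearly linear sample sizes are known for the uniform distribution and zero threshold (Fang and Venkatesh 1993; Golea and Marchand 1993). We know of no earlier efficient algorithm that returns binary weights and approaches the optimal sample size for all product distributions and thresholds.

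Arbitrary label noise has been studied mostly for real weights. Under product distributions, polynomial regression reaches error $\mathrm{opt}+\epsilon$ in time $n^{\mathrm{poly}(1/\epsilon)}$, with a hypothesis that is not a perceptron (Blais *et al.* 2008). Under the uniform distribution, fully polynomial algorithms reach $O(\mathrm{opt}^{1/25})+\epsilon$ with a real-weight perceptron (Chandrasekaran *et al.* 2025), and $O(\mathrm{opt}\log^5(1/\mathrm{opt}))+\epsilon$ with a decision list of perceptrons (Diakonikolas *et al.* 2026). These last two results compete with all real-weight perceptrons and also allow corrupted inputs, which we do not.

Here we determine, up to a constant factor, the number of examples needed to learn binary perceptrons efficiently under product distributions. It is $\Theta((n+\ln(1/\delta))/\epsilon)$ (theorems 1 and 2). The algorithm works for any set of allowed weights contained in $\{-1,0,1\}$ and returns weights from that set. With arbitrary labels, its error is $O(\mathrm{opt})+\epsilon$. No constant depends on the threshold or on the biases of the inputs.

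Several ingredients are borrowed. The gap in the influences, and its connection with unimodality, come from Golea and Marchand (1993); strong unimodality was used by Marchand and Hadjifaradji (1995). Limiting noise by working in a shrinking band is the localization method of Awasthi *et al.* (2017). Diakonikolas *et al.* (2018) combined localization with robust first moments for Gaussian inputs. We also use a monotonicity theorem of Efron (1965) and the robust mean estimator of Diakonikolas *et al.* (2020). The new part is a localized form of the influence, together with an asymmetric distance between weight vectors that each update halves. The analysis uses no normal approximation, so it remains valid for very rare inputs and for bands only one unit wide.

## 2 Definitions

We encode inputs and labels by $0$ and $1$. Passing from the $\pm1$ encoding changes the threshold of a perceptron but not its weights. For a nonempty set $\mathcal A\subseteq\{-1,0,1\}$, let $\mathcal G_{\mathcal A}$ be the class of functions
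$$g_{w,k}(x)=\mathbf 1[w\cdot x\ge k],\qquad w\in\mathcal A^n,\quad k\in\mathbb Z. \tag{1}$$
It contains both constants and has at most $3^n(n+2)$ members. *Binary perceptrons* correspond to $\mathcal A=\{-1,1\}$.

Under a *product distribution* the $x_i$ are independent. We put $p_i=P(x_i=1)$. A hat denotes an estimate, and $\hat E$ is an average over a sample. For a set $T$ of indices we write $p(T)=\sum_{i\in T}p_i$, and likewise for other vectors, including $x$.

Fix $g=g_{w,k}$. Put $S=w\cdot x$, $S_{-i}=S-w_ix_i$ and $S_T=\sum_{i\in T}w_ix_i$. For $w_i\ne0$, the event that $x_i$ is *pivotal* is
$$\Pi_i=\{S_{-i}=k-1\}\ \text{ if }w_i=1,\qquad \Pi_i=\{S_{-i}=k\}\ \text{ if }w_i=-1.$$
Let $I_i=P(\Pi_i)$. The influence used by Golea and Marchand is $2w_iI_i$. If $f$ does not depend on $x_i$, averaging over $x_i$ gives
$$E[g\,(x_i-p_i)f]=w_i\,p_i(1-p_i)\,E[\mathbf 1_{\Pi_i}f], \tag{2}$$
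where the right side is zero when $w_i=0$.

Let $z_i=x_i$ if $w_i=1$, and $z_i=1-x_i$ if $w_i=-1$. A function of $x$ is *increasing* if it is nondecreasing in each $z_i$. It may depend in any way on the variables of weight zero.

## 3 PAC Learning Perceptrons with Binary or Ternary Weights

### 3.1 The Learning Model

The learner receives independent copies of a pair $(x,y)$. The input $x$ follows an unknown product distribution, and nothing is assumed about the law of $y$ given $x$. Put
$$\mathrm{err}(f)=P(f(x)\ne y),\qquad \mathrm{opt}=\min_{f\in\mathcal G_{\mathcal A}}\mathrm{err}(f).$$
Given $\epsilon$ and $\delta$, the learner must return a member of $\mathcal G_{\mathcal A}$ whose error is $O(\mathrm{opt})+\epsilon$ with probability at least $1-\delta$. It is not told opt. When $\mathrm{opt}=0$, this is the usual PAC requirement. Time is counted in arithmetic operations.

Throughout, $g=g_{w,k}$ is a fixed member of the class with error opt, and
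$$\gamma=\mathrm{opt}+\epsilon .$$
It is enough to reach error $O(\gamma)$ for $\epsilon\le1/100$, since $\epsilon$ can then be divided by a constant.

### 3.2 The Learning Algorithm

The algorithm draws five independent samples, each of size $N=\lceil C_*(n+\ln(1/\delta))/\epsilon\rceil$. It has four steps, collected in fig. 1:

1. Estimate the $p_i$ (first sample).
2. Find a rough weight vector (second and third samples).
3. Improve it repeatedly by a localized Hebb rule (fourth sample).
4. Select one of the perceptrons obtained (fifth sample).

We fix $c_0=10^{-6}$. We then choose, in this order, a small constant $c_1$, a small constant $c_2$ and a large constant $C_*$. The letters $C$ and $c$ denote positive absolute constants that do not depend on these three choices and may change from line to line.

**Lemma 1** *With probability at least $1-\delta/5$, the frequencies $\hat p_i$ in the first sample satisfy*
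$$\sum_i\Big[\big(\sqrt{\hat p_i}-\sqrt{p_i}\big)^2+\big(\sqrt{1-\hat p_i}-\sqrt{1-p_i}\big)^2\Big]\le\epsilon. \tag{3}$$

**Proof:** The $i$th term is at most the relative entropy $D_i$ of Bernoulli$(\hat p_i)$ from Bernoulli$(p_i)$. The Chernoff bound gives $P(ND_i\ge s)\le2e^{-s}$, so $Ee^{ND_i/2}\le3$. The $D_i$ are independent. Hence (3) fails with probability at most $3^ne^{-N\epsilon/2}$. □

From now on we fix a first sample satisfying (3). The algorithm complements every variable with $\hat p_i>1/2$, after which all $p_i\le3/4$. It runs once with the given labels and once with complemented labels, and we analyze a run in which $\mu=P(g=1)\le1/2$. After these changes, the allowed values of each weight form a known set, $\mathcal A$ or $-\mathcal A$. Variables with $p_i=0$ affect nothing, and we omit them from the analysis.

By (3) and the Cauchy–Schwarz inequality,
$$\sum_{i\in T}|\hat p_i-p_i|\le2\sqrt{\gamma p(T)}+\gamma,\qquad \hat p_i\le2p_i+2\gamma,\qquad p_i\le2\hat p_i+2\gamma. \tag{4}$$
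Let $Z=\{i:\hat p_i\notin[p_i/2,2p_i]\}$. Since $(1-2^{-1/2})^2>1/12$ and $(1+\sqrt2)^2<6$, we also get
$$p(Z)\le12\gamma,\qquad \sum_{i\notin Z}(\hat p_i-p_i)^2/\hat p_i\le6\gamma. \tag{5}$$

If $\mu<\gamma/c_2$, a constant hypothesis has error $O(\gamma)$. So in lemmas 2 to 7 we assume
$$\gamma\le c_2\mu. \tag{6}$$

### 3.3 The Distribution Near the Threshold

Let $F(j)=P(S\ge j)$, and define
$$K=\frac{F(k-1)}{F(k)},\qquad h=1-\frac1K,\qquad b=\mu h,\qquad m_i=P(x_i=1\mid g=1).$$
Both $k-1$ and $k$ lie in the support of $S$, so $K>1$. Note that $\mu K\le1$ and $bK=P(S=k-1)\le1$.

A sum of independent Bernoulli variables has a log-concave law, and its upper and lower tail functions are log-concave too (Keilson and Gerber 1971). This applies to $S$ and to its partial sums.

**Lemma 2**

(a) *For every integer $l$, $P(S=k-l)\le3bK^{\max(l,0)}$.*

(b) *If $w_i=1$, then $I_i\ge bK/(1+(K-1)p_i)$ and $p_i\le m_i\le Kp_i$.*

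(c) *If $w_i=-1$, then $I_i\ge b$ and $(1-3h)p_i\le m_i\le p_i$. If $w_i=0$, then $m_i=p_i$.*

**Proof:** The ratio $P(S=j)/F(j)$ is nondecreasing and equals $h$ at $j=k-1$. For $l\ge1$, log-concavity also gives $F(k-l)\le\mu K^l$. Thus $P(S=k-l)\le bK^l$.

The ratio $P(S=j)/P(S\le j)$ is nonincreasing. So for $j\ge k$ we have $P(S=j)\le bK/(1-\mu)\le2bK$. We also have $P(S=j)\le\mu=bK/(K-1)$. The smaller of these bounds is at most $3b$, which proves (a).

Now let $w_i\neq0$, $r=P(z_i=1)$ and $F_1(j)=P(S\ge j\mid z_i=1)$. Then
$$F(j)=rF_1(j)+(1-r)F_1(j+1),\qquad I_i=F_1(k)-F_1(k+1).$$
Put $\lambda=F_1(k+1)/F_1(k)$. Log-concavity gives $\lambda F_1(k-1)\le F_1(k)$, hence $\lambda F(k-1)\le F(k)$ and $\lambda\le1/K$. Therefore $I_i\ge hF_1(k)$ and $\mu\le F_1(k)(r+(1-r)/K)$. Together these give
$$I_i\ge\frac{bK}{1+(K-1)r}\ge b.$$
Finally, $m_i/p_i$ equals $F_1(k)/\mu$ if $w_i=1$, and $F_1(k+1)/\mu$ if $w_i=-1$. The bounds on $m_i$ follow from $F(j)\le F_1(j)\le F(j-1)$ and $F(k+1)\ge\mu-3b$. The case $w_i=0$ follows from independence. □

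The next lemma shows that conditioning on the label does not greatly increase fluctuations. Part (b) uses the standard diagonal dominance argument for negatively correlated variables.

**Lemma 3**

(a) *If $w_i\ne0$, and $f$ is increasing and does not depend on $x_i$, then*
$$E[f\mid g=0]\le E[f\mid\Pi_i]\le E[f\mid g=1].$$

(b) *For every $a\in\mathbb R^n$, $\ \mathrm{Var}(a\cdot x\mid g=1)\le2\sum_ia_i^2m_i$.*

**Proof:** We use the Bernoulli case of Efron's theorem: the law of independent Bernoulli variables, given that their sum is $s$, is stochastically nondecreasing in $s$. For completeness, here is the induction. The conditional probability that the first variable equals $1$ is nondecreasing in $s$, by log-concavity of the sum of the others. So its values under the sums $s$ and $s+1$ can be coupled with $z\le z'$. The remaining sums satisfy $s-z\le s+1-z'$, and the induction hypothesis applies to them.

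Thus $E[f\mid S_{-i}=s]$ is nondecreasing in $s$. Given $S_{-i}$, the variables $f$ and $g$ are independent. Moreover, $S_{-i}$ is at least its pivotal value when $g=1$, and at most that value when $g=0$. This proves (a).

For (b), take all covariances conditionally on $g=1$. Variables of weight zero remain independent of all the others, so we consider only the $z_i$. For $j\ne i$, the quantity $E[z_j\mid S_{-i}\ge s]$ is nondecreasing in $s$. The condition $g=1$ imposes a higher bound on $S_{-i}$ when $z_i=0$ than when $z_i=1$. Hence $\mathrm{Cov}(z_i,z_j)\le0$. On the other hand,
$$\sum_j\mathrm{Cov}(z_i,z_j)=\mathrm{Cov}(E[z_i\mid S],S)\ge0,$$
because $E[z_i\mid S]$ is nondecreasing in $S$. It follows that
$$\sum_{j\ne i}|\mathrm{Cov}(x_i,x_j)|\le\mathrm{Var}(x_i)\le m_i.$$
Now use $2|a_ia_j|\le a_i^2+a_j^2$. □

The algorithm does not know $K$, $h$, $b$, or the centered threshold $\theta=k-w\cdot\hat p$. Their ranges are small enough to search. By (6), $K\le1/\mu\le1/\epsilon$. By lemma 2(a), $\mu\le3bn$, so $h\ge1/(3n)$ and $b\ge\epsilon/(3n)$. Also $|\theta|\le n$, since $k=w\cdot x$ for some $x$. The algorithm tries all powers of two $\bar K,\bar h,\bar b$ and all multiples $\bar\theta$ of $1/4$ in the ranges shown in fig. 1. We analyze one fixed choice with
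$$K\le\bar K\le2K,\qquad h\le\bar h\le2h,\qquad b\le\bar b\le2b,\qquad|\bar\theta-\theta|\le1/8. \tag{7}$$

We measure the distance from $u\in\{-1,0,1\}^n$ to $w$ by
$$d(u)=K\,p\big(\{i:u_i\ne w_i,\ \max(u_i,w_i)=1\}\big)+p\big(\{i:u_i\ne w_i,\ \max(u_i,w_i)<1\}\big).$$
The factor $K$ is needed because a mistake involving the weight $+1$ affects examples just below the threshold. These can be far more frequent than examples just above it.

Every weight vector will be *assembled* from two sets $W_+,W_-$ as follows. Put $u_i=1$ on $W_+$, $u_i=-1$ on $W_-\setminus W_+$, and $u_i=0$ elsewhere. Then replace each forbidden value by the smallest allowed one. This replacement cannot increase $d$, because the old value differs from $w_i$ and the new one is at most $w_i$. Hence
$$d(u)\le Kp(X_+)+p(X_-), \tag{8}$$
where
$$X_+=W_+\triangle\{i:w_i=1\},\qquad X_-=\big(W_-\triangle\{i:w_i=-1\}\big)\setminus\big(W_+\cup\{i:w_i=1\}\big).$$

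### 3.4 A First Estimate of the Weights

We use the following result (Diakonikolas *et al.* 2020, proposition 1.6). Take $N'$ independent points from a law with mean $\nu$ and covariance $\Sigma$, and let an adversary replace at most a given fraction $\eta$ of them. If $\eta+\ln(1/\delta')/N'$ is below an absolute constant, a polynomial time algorithm finds $\hat\nu$ such that, with probability at least $1-\delta'$,
$$\|\hat\nu-\nu\|^2\le C\left(\frac{\mathrm{tr}\,\Sigma}{N'}+\|\Sigma\|\eta+\frac{\|\Sigma\|\ln(1/\delta')}{N'}\right). \tag{9}$$

We apply it twice, first for the sign $\sigma=+$ and then for $\sigma=-$, with these parameters:

- For $\sigma=+$: $\ J=\{i:\hat p_i>0\}$, $\ v_i=\min(1,\bar K\hat p_i)$, $\ \beta=13c_2$.
- For $\sigma=-$: $\ J=\{i:\hat p_i>0\}\setminus W_+$, $\ v_i=\hat p_i$, $\ \beta=C_1c_2$, where $C_1$ is a large absolute constant.

Each time, the estimator is run with $\eta=2\beta$ on the vectors $(x_i/\sqrt{v_i})_{i\in J}$ of the positively labeled examples of a fresh sample. We write its output as $(\hat m_i/\sqrt{v_i})_{i\in J}$ and set
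$$W_\sigma=\{i\in J:\ \sigma(\hat m_i-\hat p_i)>\bar hv_i/128\}. \tag{10}$$

**Lemma 4** *With probability at least $1-2\delta/5$, the vector $u$ assembled from (10) satisfies $d(u)\le t_0$, where $t_0=c_0/\bar h^2$.*

**Proof:** Consider either call. Suppose that $Z'\supseteq Z$ is determined by the earlier samples and satisfies
$$c_2+m(Z')\le\beta,\qquad m_i\le4v_i\ \text{ for } i\in J\setminus Z'. \tag{11}$$
The laws of $x$ given $y=1$ and given $g=1$ are within total variation distance $\mathrm{opt}/\mu\le c_2$. Setting the coordinates in $Z'$ to zero changes the second law by at most $m(Z')$. After rescaling, this modified law has covariance of norm at most $8$, by lemma 3(b).

By (6), $P(y=1)\ge\mu/2$. A coupling and the Chernoff bound show that, except with probability $\delta/10$, the estimator receives $N'\ge N\mu/4\ge N\epsilon/(4\beta)$ independent points from the modified law, of which at most a fraction $2\beta$ have been replaced. Apply (9) with $\delta'=\delta/10$. Using (5) and $v_i\ge\hat p_i$, we obtain
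$$\sum_{i\in J\setminus Z'}e_i^2/v_i\le C\beta,\qquad\text{where } e_i=(\hat m_i-\hat p_i)-(m_i-p_i).$$

If $w_i\ne\sigma$, then $\sigma(m_i-p_i)\le0$. If $w_i=\sigma$, then (2) gives $\sigma(m_i-p_i)=p_i(1-p_i)I_i/\mu$. By lemma 2, this is at least $h\min(1,Kp_i)/8$ for $\sigma=+$, and at least $hp_i/4$ for $\sigma=-$. For $i\notin Z$, both are at least $\bar hv_i/64$. So each $i\in J\setminus Z'$ for which (10) decides wrongly whether $w_i=\sigma$ has $|e_i|\ge hv_i/128$. The set $X$ of these indices therefore satisfies
$$v(X)\le C\beta/h^2. \tag{12}$$

*First call.* Take $Z'=Z$. We have $m(Z)\le Kp(Z)\le12K\gamma\le12c_2$, and $m_i\le\min(1,Kp_i)\le2v_i$ outside $Z$. So (11) holds, and (12) gives
$$\sum_{i\in X}\min(1,Kp_i)\le Cc_2/h^2.$$
If $K\le2$, each term is at least $Kp_i/2$. If $K>2$, then $h>1/2$ and the sum is less than $1$ for small $c_2$, so each term equals $Kp_i$. Since $X_+\subseteq X\cup Z$, both cases give $Kp(X_+)\le Cc_2/h^2$.

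*Second call.* Take $Z'=Z$ if $K\le2$, and $Z'=Z\cup X_+$ if $K>2$. In both cases $m(Z')\le Kp(Z')\le Cc_2$, which fixes $C_1$. For $i\in J\setminus Z'$, either $K\le2$ or $w_i\ne1$, so $m_i\le2p_i\le4v_i$. Thus (11) holds again. Now $X_-\subseteq X\cup Z'$, and (12) gives $p(X_-)\le Cc_2/h^2$.

By (8), $d(u)\le Cc_2/h^2$, which is at most $t_0$ for small $c_2$. □

### 3.5 The Localized Hebb Rule

An *update* takes a vector $u$ and a number $t>0$, intended as a bound on $d(u)$. Put $U=u\cdot x$, and define $U_{-i}$ and $U_T$ as for $S$. Let $k_u$ be an integer nearest to $\bar\theta+u\cdot\hat p$. Set $L=\lceil72\sqrt t\,\rceil$ and
$$(k_+,K_+,\bar K_+)=(k_u-1,K,\bar K),\qquad(k_-,K_-,\bar K_-)=(k_u,1,1).$$
For each sign $\sigma$ and each $i$, compute
$$H_i^\sigma=\hat E\big[y\,(x_i-\hat p_i)\,\phi_i^\sigma\big],\qquad\text{where }\ \phi_i^\sigma=\max\Big(0,\ 1-\frac{|U_{-i}-k_\sigma|}{L}\Big).$$
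Without the factor $\phi_i^\sigma$, this would be a centered Hebb sum. The factor keeps only the examples near the current boundary. It does not depend on $x_i$, so (2) still applies.

Let $J_\sigma=\{i:\bar K_\sigma\hat p_i\le8t\}$. The updated vector is assembled from
$$W_\sigma=\{i\in J_\sigma:\ \sigma H_i^\sigma>\bar b\bar K_\sigma\hat p_i/512\}\ \cup\ \{i\notin J_\sigma:\ u_i=\sigma\}. \tag{13}$$

Put $\psi=\psi(t)=\min(t,\sqrt t)$. We call $t$ *admissible* if $t\le t_0$ and $\gamma\le c_1b\psi$. For such $t$, the definitions and the inequalities $bK\le1$, $\mu K\le1$ give
$$h\sqrt t\le10^{-3},\quad t\le L\psi\le73t,\quad bKL\le2,\quad K\gamma\le c_1t,\quad\gamma\le c_1\min(1,t). \tag{14}$$
By (4), it follows that
$$K_\sigma p_i\le17t\ \text{ for }i\in J_\sigma,\qquad K_\sigma p_i>t\ \text{ for }i\notin J_\sigma. \tag{15}$$

In lemmas 5 and 6, $t$ is admissible and $u$ is a fixed vector with $d(u)\le t$. Put $B=\{i:u_i\ne w_i\}$ and $\Delta=U-S$. Since $p(B)\le t$, equations (4), (7) and (14) give
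$$|k_u-k-E\Delta|\le\tfrac58+2\sum_{i\in B}|\hat p_i-p_i|\le\tfrac58+\sqrt t. \tag{16}$$

We first show that localization keeps a constant fraction of the influence.

**Lemma 5** *Let $i\in J_\sigma$. Then*
$$\sigma E[g\,(x_i-p_i)\phi_i^\sigma]\ \begin{cases}\ge bK_\sigma p_i/32&\text{if }w_i=\sigma,\\ \le0&\text{otherwise.}\end{cases}$$

**Proof:** The second case follows from (2). Suppose that $w_i=\sigma$.

We claim that $I_i\ge bK_\sigma/2$. By lemma 2, it is enough to check $(K-1)p_i\le1$ when $\sigma=+$. This is clear if $K\le2$. If $K>2$, then $t\le4c_0$, and it follows from (15).

Let $\Delta_{-i}=U_{-i}-S_{-i}$ and $\Gamma=E\Delta_{-i}-\Delta_{-i}$. Because $|u_j|\le1$ for all $j$, the function $\Gamma$ is increasing. Its variance is at most $4t$, and $P(g=0)\ge1/2$, so $E[\Gamma^2\mid g=0]\le8t$. Lemmas 2 and 3(b) give
$$\mathrm{Var}(\Gamma\mid g=1)\le8m(B)\le8t,\qquad|E[\Gamma\mid g=1]|\le2\sum_{j\in B}|m_j-p_j|\le6ht\le\sqrt t.$$
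Hence $E[\Gamma^2\mid g=1]\le9t$. Applying lemma 3(a) to each tail,
$$P(|\Gamma|>6\sqrt t\mid\Pi_i)\le P(\Gamma>6\sqrt t\mid g=1)+P(\Gamma<-6\sqrt t\mid g=0)\le\tfrac{17}{36}<\tfrac12.$$

On $\Pi_i$ we have $U_{-i}-k_\sigma=\Delta_{-i}-(k_u-k)$. Also $|E\Delta_{-i}-E\Delta|\le2\min(1,t)\le2\sqrt t$. So when $\Pi_i$ holds and $|\Gamma|\le6\sqrt t$, equation (16) yields
$$|U_{-i}-k_\sigma|\le\tfrac58+9\sqrt t\le\tfrac58+\tfrac L8.$$
This implies $\phi_i^\sigma\ge1/2$. For $L\ge2$ this is immediate, and for $L=1$ the left side is an integer and must vanish. Thus $E[\mathbf 1_{\Pi_i}\phi_i^\sigma]\ge I_i/4$. We conclude by (2) and $1-p_i\ge1/4$. □

The sample is too small to estimate every $H_i^\sigma$ accurately. We will only need sums of them over suitable sets. Call $T$ a *$\sigma$-block* if
$$t/8<K_\sigma p(T)\le18t$$
and if, when $\sigma=-$, no $i\in T$ has $w_i=1$. For a block, put
$$\tau=p(T),\qquad\Xi=\sum_{i\in T}(x_i-\hat p_i)\phi_i^\sigma.$$
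By (14), $\gamma\le8c_1\tau$. So (4) gives
$$\sum_{i\in T}|\hat p_i-p_i|\le3\sqrt{\gamma\tau}\le\min(\tau/2,L). \tag{17}$$

**Lemma 6** *We have*

(a) $P(g_{u,k_u}\ne g)\le Cb\psi$.

*Moreover, for every $\sigma$-block $T$,*

(b) $E\phi_i^\sigma\le CbK_\sigma L$ *for all $i\in T$, and*

(c) $E[e^{|\Xi|/L}-1]\le Cb\psi$.

**Proof:** Let $R=B\cup T$, taking $T$ empty for (a). Then $p(R)\le19t$. The variable $V=S-S_R=U-U_R$ is independent of $x_R=(x_i)_{i\in R}$. There are two cases.

*Case $L\ge2$.* Here $\sqrt t>1/72$, so $L\le144\sqrt t\le C\psi$. By (14), $hL\le1/2$, and so $K\le e^{2h}\le e^{1/L}$.

Put $V_0=V+ES_R-k$. Chebyshev's inequality gives $P(|S_R-ES_R|\le L)\ge1/2$. By independence and lemma 2(a), for every $r\ge0$,
$$P(|V_0|\le r)\le2P(|S-k|\le r+L)\le6b(2r+2L+1)K^{r+L}\le CbLe^{2r/L}. \tag{18}$$

Define a function of $x_R$ by
$$Y=|S_R-ES_R|+|U_R-EU_R|+|x(T)-p(T)|.$$
For $|a_i|\le1$ and $0\le s\le6$,
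$$E\exp\Big(s\sum_{i\in R}a_i(x_i-p_i)\Big)\le\exp\big(p(R)(e^s-1-s)\big)\le e^{Cs^2t}.$$
Hölder's inequality, with $s=12/L$, then gives $Ee^{4Y/L}\le C$.

By (16), both $S-k$ and $U-k_u$ are within $Y+L$ of $V_0$. So outside the event
$$\Omega=\{|V_0|\le Y+3L\},$$
the two perceptrons agree and all the $\phi_i^\sigma$ vanish. By (18), $P(\Omega\mid x_R)\le CbLe^{2Y/L}$.

Each $\phi_i^\sigma$ differs by at most $x_i/L$ from the common value $\max(0,1-|U-k_\sigma|/L)$. Hence, using (17) and $\tau\le L^2$,
$$|\Xi|\le|x(T)-\hat p(T)|+x(T)/L\le2Y+2L.$$
All three quantities in the lemma are therefore at most $E[\mathbf 1_\Omega e^{2Y/L+2}]\le CbL$. Since $L\le C\psi$, this proves (a), (b) and (c).

*Case $L=1$.* Now $t\le72^{-2}$, $\psi=t$ and $\phi_i^\sigma=\mathbf 1[U_{-i}=k_\sigma]$. Since $|E\Delta|\le2t$, equation (16) forces $k_u=k$.

Let $R_+$ consist of the $i\in B$ with $\max(u_i,w_i)=1$, together with all of $T$ if $\sigma=+$. By the definition of a block, $R_+$ contains every $i\in R$ with $u_i=1$ or $w_i=1$. Put $M=x(R_+)$, so that $S_R\le M$ and $U_R\le M$.

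Put $\rho_i=Kp_i$ on $R_+$ and $\rho_i=p_i$ on $R\setminus R_+$. Then $\rho(R)\le d(u)+K_\sigma p(T)\le19t\le1/2$. For $Q=e^{x(R)}K^M$, independence gives
$$EQ\le\prod_{i\in R}(1+e\rho_i)\le4,\qquad E[x(R)\,Q]\le4e\rho(R)\le Ct. \tag{19}$$
Since $P(x_R=0)\ge1/2$, lemma 2(a) also gives
$$P(V=k-l)\le2P(S=k-l)\le6bK^{\max(l,0)}. \tag{20}$$

Given $x_R$, the two perceptrons disagree only if $V=k-l$ with $\min(S_R,U_R)<l\le\max(S_R,U_R)$. There are at most $2x(R)$ such values of $l$, and each is at most $M$. So (a) follows from (19) and (20).

For $i\in T$, the event $U_{-i}=k_\sigma$ says that $V=k-l$ with $l=k-k_\sigma+U_{R\setminus\{i\}}$. This $l$ is at most $M+1-x_i$ when $\sigma=+$, and at most $M$ when $\sigma=-$. Hence
$$E[\phi_i^\sigma\mid x_R]\le6bK^MK_\sigma^{1-x_i},$$
and (b) follows from (19). Finally, $\hat p(T)\le2\tau\le1$, so
$$|\Xi|\le\sum_{i\in T}\big(x_i+(1-x_i)\hat p_i\big)\phi_i^\sigma\le x(R)+1.$$
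Using $e^s-1\le se^s$ and then (19),
$$E[e^{|\Xi|}-1]\le6eb\,E\big[Q\,(x(R)+2K_\sigma\tau)\big]\le Cbt.\qquad\square$$

Together, the last two lemmas show that an update halves the distance bound. The statement is uniform in $u$, so one sample serves for all the updates.

**Lemma 7** *With probability at least $1-\delta/5$ over the fourth sample, the following holds for every admissible $t$ of the form $t_j=2^{-j}t_0$ and every $u\in\{-1,0,1\}^n$ with $d(u)\le t$: the updated vector $u'$ has $d(u')\le t/2$.*

**Proof:** Fix $t$, $u$, $\sigma$ and a $\sigma$-block $T$, and put $\zeta=10^{-5}$. We have $\sum_{i\in T}H_i^\sigma=\hat E[y\Xi]$. We bound three sources of error.

*Input frequencies.* By (17), lemma 6(b) and $K_\sigma\tau\le18t$,
$$\Big|E[g\Xi]-\sum_{i\in T}E[g(x_i-p_i)\phi_i^\sigma]\Big|\le CbK_\sigma L\sqrt{\gamma\tau}\le Cb\sqrt{K\gamma L^2t}.$$
By (14), $K\gamma L^2\le c_1(bKL)(L\psi)\le146c_1t$. So this error is at most $C\sqrt{c_1}\,bt$.

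*Label noise.* Lemma 6(c) gives $E\Xi^2\le CL^2b\psi$. By the Cauchy–Schwarz inequality,
$$|E[(y-g)\Xi]|\le\sqrt{\gamma\,E\Xi^2}\le C\sqrt{c_1}\,bL\psi\le C\sqrt{c_1}\,bt.$$
We choose $c_1$ so that each of these two errors is at most $\zeta bt$.

*Sampling.* Lemma 6(c) gives $E|y\Xi/L|^r\le r!\,Cb\psi$ for every integer $r\ge2$. By Bernstein's inequality, the sample mean of $y\Xi/L$ deviates from its expectation by $s$ or more with probability at most $2\exp(-Ns^2/(4Cb\psi+2s))$. Taking $s=\zeta b\psi/73\le\zeta bt/L$, we get
$$P\big(|\hat E[y\Xi]-E[y\Xi]|>\zeta bt\big)\le2e^{-cNb\psi}.$$
For each $t$ there are at most $2\cdot6^n$ choices of $(u,\sigma,T)$. The admissible values of $b\psi(t_j)$ are at least $\epsilon$, and consecutive values differ by a factor of at least $\sqrt2$. The total failure probability is therefore at most
$$4\cdot6^n\sum_{l\ge0}\exp(-cN\epsilon2^{l/2})\le\delta/5.$$

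Outside this failure event, all the choices satisfy
$$\Big|\sum_{i\in T}\big(H_i^\sigma-E[g(x_i-p_i)\phi_i^\sigma]\big)\Big|\le3\zeta bt<bK_\sigma\tau/1024. \tag{21}$$
For each sign, consider the two sets
$$\{i\in J_\sigma\setminus W_\sigma:\ w_i=\sigma\},\qquad\{i\in J_\sigma\cap W_\sigma:\ w_i\notin\{\sigma,1\}\}.$$
Suppose that one of them has $K_\sigma p(\cdot)>t/8$. Adding its elements one at a time and using (15), we find a $\sigma$-block $T$ inside it.

If $T$ lies in the first set, then (7), (13) and (17) give $\sigma\sum_{i\in T}H_i^\sigma\le bK_\sigma\tau/64$. If it lies in the second, they give $\sigma\sum_{i\in T}H_i^\sigma>bK_\sigma\tau/1024$. Either conclusion contradicts lemma 5 and (21). So both sets have $K_\sigma p(\cdot)\le t/8$.

For $i\notin J_\sigma$, equation (15) and $d(u)\le t$ show that $u_i=\sigma$ exactly when $w_i=\sigma$. Rule (13) makes no mistake on these indices. Hence $X_\sigma$ is contained in the union of the two sets above, and (8) gives $d(u')\le t/2$. □

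**Theorem 1** *There is an absolute constant $C_0$ with the following property. For every nonempty $\mathcal A\subseteq\{-1,0,1\}$, every product distribution of the inputs, every law of the labels, and all $0<\epsilon,\delta<1$, an algorithm using*
$$O\!\left(\frac{n+\ln(1/\delta)}{\epsilon}\right)$$
*examples and time polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$ returns $f\in\mathcal G_{\mathcal A}$ such that, with probability at least $1-\delta$,*
$$\mathrm{err}(f)\le C_0\,\mathrm{opt}+\epsilon.$$

**Proof:** We first show that the list built in fig. 1 contains a perceptron with error $O(\gamma)$. If (6) fails, a constant will do. Otherwise, consider the choice (7), and assume the conclusions of lemmas 1, 4 and 7. They hold together with probability at least $1-4\delta/5$.

Since $t_0\ge c_0/(4h^2)$, we have $b\psi(t_0)\ge c_0\mu/4$. So $t_0$ is admissible provided $c_2\le c_0c_1/4$. Let $t_j$ be the last admissible value. By (14), $t_j\ge\epsilon$, so the algorithm reaches it. By lemmas 4 and 7, the vector held at that moment has $d(u)\le t_j$. Since $t_{j+1}$ is not admissible, lemma 6(a) gives
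$$P(g_{u,k_u}\ne g)\le Cb\psi(t_j)\le2Cb\psi(t_{j+1})<2C\gamma/c_1.$$
Thus $\mathrm{err}(g_{u,k_u})=O(\gamma)$.

Next, apply the multiplicative Chernoff bounds to the fifth sample, with a union bound over $\mathcal G_{\mathcal A}$. With probability at least $1-\delta/5$, every $f$ in the class satisfies
$$\mathrm{err}(f)\le2\,\widehat{\mathrm{err}}(f)+\epsilon,\qquad\widehat{\mathrm{err}}(f)\le2\,\mathrm{err}(f)+\epsilon.$$
So the selected perceptron also has error $O(\gamma)$. Dividing $\epsilon$ by a constant gives the stated bound.

For the running time, put $\ell=\ln(n/\epsilon)$. The algorithm calls the mean estimator $O(\ell^2)$ times. It also performs $O(n\ell^4)$ updates and error evaluations, each costing $O(Nn)$ operations. □

**Corollary 1** *Under product distributions, binary perceptrons with arbitrary threshold are PAC learnable in polynomial time from $O((n+\ln(1/\delta))/\epsilon)$ examples, with a binary perceptron as hypothesis.*

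## 4 Optimality of the Sample Size

The distribution-free lower bound of Ehrenfeucht *et al.* (1989) does not apply directly, since its hard distribution is not a product distribution. Its argument, based on rarely seen points, is easily adapted.

**Theorem 2** *Let $|\mathcal A|\ge2$ and $\epsilon,\delta\le1/100$. Any algorithm that PAC learns $\mathcal G_{\mathcal A}$ under product distributions needs $\Omega((n+\ln(1/\delta))/\epsilon)$ examples. This holds even without noise, with unlimited time and with arbitrary hypotheses.*

**Proof:** Complementing the labels if necessary, we may assume that $\mathcal A$ contains $1$ and some $a\le0$. Choose $w$ uniformly from $\{a,1\}^n$ and take $k=1$. The $i$th unit vector is then a positive example exactly when $w_i=1$. Let $N$ be the number of examples.

First take $p_i=16\epsilon/n$ for all $i$. Each unit vector has probability at least $8\epsilon/n$. If $N\le n/(64\epsilon)$, the expected number of variables that ever equal $1$ in the sample is at most $n/4$. So, with probability at least $1/2$, at least $n/2$ variables never do. Given the sample, their weights are independent and uniform. With conditional probability at least $1/2$, the hypothesis is therefore wrong on at least $n/4$ unit vectors, and its error is at least $2\epsilon$. Some target thus causes failure with probability at least $1/4$.

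Next take $p_1=2\epsilon$ and all other $p_i=0$. With probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$, the sample contains only the zero vector. The error is then at least $2\epsilon$ with conditional probability at least $1/2$. Hence $N\ge\ln(1/(2\delta))/(4\epsilon)$.

The larger of the two bounds has the stated order. □

Theorem 2 concerns the worst product distribution and threshold. It is compatible with the faster average case learning curve that Golea and Marchand (1993) computed for uniform inputs and zero threshold.

## 5 Summary

Under product distributions, $\Theta((n+\ln(1/\delta))/\epsilon)$ examples are necessary and sufficient to learn perceptrons with binary or ternary weights. Requiring polynomial time and a hypothesis with the prescribed weights costs only a constant factor in this number. The same sample size gives error $O(\mathrm{opt})+\epsilon$ for arbitrary labels.

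We have not tried to optimize the constants, which are large. The proof relies on the log-concavity of $w\cdot x$, which can fail for larger integer weights. We leave that case open.

---

**Algorithm** *LOCALIZED-HEBB*$(n,\mathcal A,\epsilon,\delta)$

**Parameters:** the dimension $n$, the allowed weights $\mathcal A$, the accuracy $\epsilon$ and the failure probability $\delta$.

**Output:** a perceptron with weights in $\mathcal A$.

**Description:**

1. Draw five samples of size $N$. Compute the $\hat p_i$ from the first, and complement each variable with $\hat p_i>1/2$. Start a list with the two constant perceptrons.
2. Carry out steps (a) and (b) for both orientations of the labels and all powers of two $\bar K\in[1,2/\epsilon]$ and $\bar h\in[1/(3n),1]$.

   (a) Assemble $u^0$ from (10), using the second and third samples. Skip this choice if the mean estimator has too few points or exceeds its time bound.

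   (b) For each power of two $\bar b\in[\epsilon/(3n),1]$ and each multiple $\bar\theta$ of $1/4$ in $[-n,n]$, set $u=u^0$ and $t=c_0/\bar h^2$. While $t\ge\epsilon$:
   - add $g_{u,k_u}$ to the list, rewritten in the original variables and labels;
   - update $u$ by (13), using the fourth sample;
   - halve $t$.
3. Return a member of the list with the fewest mistakes on the fifth sample.

Figure 1: Learning binary or ternary weights by the localized Hebb rule.
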